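# Public Wi-Fi Monetization with Roaming Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Yu, Cheung, Gao, and Huang, a venue owner (VO) lets mobile users (MUs) either pay for Wi-Fi or watch advertisements, and each venue is analyzed in isolation. We ask what happens when the same MUs visit several venues, so that an advertiser (AD) can reach at one venue a user it missed at another. We take visits as given, let each venue's advertising price clear its market, and allow audiences to overlap arbitrarily.

Let $\alpha$ be the largest fraction of an MU's visits that goes to one venue. We prove that as $\alpha\to0$, the Wi-Fi prices that a typical MU encounters approach one explicit distribution, in every equilibrium and for every overlap pattern. If the visiting frequency $\lambda$ is small enough that an isolated VO sells all its ad spaces, this is the distribution of that VO's price with $\lambda$ replaced by a uniform draw from $(0,\lambda)$. The mean-square error is $O(\alpha)$ with finitely many ADs, which is the optimal order, and $O(\sqrt\alpha)$ in the large advertising market of Yu et al. In the limit, their lower bound of $2/3$ on the ad platform's share is replaced by a sharp bound of $1/2$. At the other extreme, with equally popular ADs and at most two venues per MU, finding a pure equilibrium is PLS-hard.

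**Index Terms.** Wi-Fi pricing, Wi-Fi advertising, multi-homing, price dispersion, revenue sharing.

## I. Introduction

### A. Motivations

Yu et al. [1] study a hotspot with paid *premium access* and free *advertising sponsored access*. An ad platform fixes its share of the advertising revenue, the VO sets prices, and MUs and ADs respond. An AD benefits only from the first time an MU sees its advertisement. The equilibrium assigns one Wi-Fi price to each kind of venue.

That analysis treats VOs as decoupled. However, the customers of one cafe also use the Wi-Fi at other cafes, and the first-exposure assumption then links the venues. An MU who pays everywhere else has seen no advertisements, and so is an especially valuable viewer. A VO can gain this viewer by charging slightly more for Wi-Fi than its neighbors.

We therefore ask which Wi-Fi prices arise when MUs roam, and how much one must know about their movements to predict those prices.

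### B. Contributions

We keep the random, anonymous ad display of [1], with one advertising price per venue. Visits do not respond to prices, all MUs have the same total frequency $\lambda$, and an AD's popularity is the same at all venues.

- **Failure of a common price.** Once two venues share MUs, there is no equilibrium in which all VOs offer all their ad spaces and charge a common price that attracts premium customers (Proposition 3).
- **A universal price law.** Our main result, Proposition 5, determines the price distribution as $\alpha\to0$. It covers all coarse correlated equilibria. Its error bound is uniform in the number of VOs, the overlap pattern, and the platform's share. Proposition 4 gives an exact counterpart when all MUs visit all venues equally.
- **Two venues per MU.** Take equally popular ADs, evenly split visits, and the parameter range of Proposition 6. Pure equilibria exist, and the standard deviation of prices is at least $1/\sqrt3$ times their mean markup over the isolated price. The constant is sharp, and finding such an equilibrium is PLS-hard.
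- **Revenue sharing and welfare.** In the limit $\alpha\to0$ of the large market, the platform takes at least $1/2$, and this bound is sharp. For small $\lambda$ and a fixed share, roaming leaves the VOs' total revenue unchanged in this limit (Propositions 7 and 8).

### C. Related Work

Advertising with overlapping audiences is studied in [2]–[4]. The closest work is by Calvano and Polo [5], who show that two identical broadcasters can split into a free channel and a pay channel. The idea that shared viewers drive identical outlets apart is theirs. We determine the resulting distribution for many outlets with arbitrary overlap, which to our knowledge has not been done. Price dispersion also arises when consumers buy from the cheapest seller available to them [6], [7]. Here MUs never choose between venues.

Cominetti et al. [8] prove that equilibria of congestion games with small players approach those of a nonatomic game. We also use the technique of summing deviation inequalities from [9], [10]. In our game, however, a VO's revenue is not a sum of load-dependent terms. It is set by the simultaneous clearing of all advertising markets, and one deviation can move every market. Proposition 2 controls this effect uniformly over overlap patterns.

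The potential in Proposition 6 is of Rosenthal's type [11], and our hardness reduction follows the approach to threshold games in [12]. See [13] for recent complexity results on network Cournot competition.

## II. System Model

### A. Ad Platform

The platform keeps a fraction $\delta\in[0,1-\epsilon]$ of all advertising revenue, where $0<\epsilon<1/3$. We write $t=1-\delta$.

### B. MUs' Visits and Access Choices

There are $n$ VOs and finitely many classes of MUs. Class $c$ has mass $N_c>0$, and $\sum_cN_c=N$. An MU of class $c$ demands a Poisson number of time segments at venue $j$, with mean $\lambda s_{cj}$, independently across venues. Here $\sum_js_{cj}=1$. We call $(N_c,s_{cj})$ the *roaming pattern*, and define
$$\alpha=\max_{c,j}s_{cj},\qquad d_j=\lambda\sum_cN_cs_{cj}.$$
We assume that each venue's *traffic* $d_j$ is positive. Note that $\sum_jd_j=\lambda N$.

In each class, the Wi-Fi valuation $\theta$ is uniform on $[0,\theta_{\max}]$. A segment yields $\theta-p_{f,j}$ under premium access at price $p_{f,j}$, and $(1-\beta)\theta$ under sponsored access. Put $b=\beta\theta_{\max}$. We denote an MU by $i=(c,\theta)$, and $\int\cdot\,di$ integrates over the population of mass $N$.

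### C. VOs' Decisions

VO $j$ chooses its Wi-Fi price $p_{f,j}\in[0,b]$ and the fraction $\kappa_j\in[0,1]$ of its ad spaces that it offers to ADs. The remaining spaces carry its own promotions. Its advertising price $p_{a,j}$ clears the market for the offered spaces. For an isolated VO, choosing $\kappa_j$ is equivalent to choosing $p_{a,j}$ under the capacity constraint of [1].

### D. ADs' Advertising Model

ADs form a measure space with measure $\mu$, and take prices as given. An AD earns $v\in(0,\bar v]$ for each MU who sees its advertisement at least once, where $\bar v$ is the largest value. We consider two cases.

- **Finite market:** $\mu$ counts $M$ ADs with arbitrary values.
- **Large market** (Assumption 1 of [1]): $d\mu=\eta\,d\sigma$ on $[0,\infty)$ and $v=a\gamma e^{-\gamma\sigma}$. We write $u=\sqrt{2\lambda\gamma/\eta}$.

Each AD buys a share $\chi_j\ge0$ of venue $j$'s spaces, and advertisements are displayed at random. As in [1], only aggregate demand is constrained. No one tracks MUs.

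### E. Three-Stage Game

The platform moves first, the VOs then move simultaneously, and MUs and ADs move last. A *coarse correlated equilibrium* (CCE) of Stage II is a distribution over profiles from which no VO gains in expectation by switching to a fixed strategy. Pure and mixed Nash equilibria are special cases.

## III. Stage III: MUs' Access and ADs' Advertising

### A. MUs' Optimal Access

MU $i$ watches advertisements at venue $j$ exactly when $\beta\theta<p_{f,j}$. It generates
$$e_j(i)=\lambda s_{cj}\mathbf 1\{\beta\theta<p_{f,j}\}$$
expected ad spaces there, and $x(i)=\sum_je_j(i)$ in total. Let $E_j=\int e_j\,di$ and $\phi=2\beta\theta-b$. The premium revenue $d_jp_{f,j}(1-p_{f,j}/b)$ equals $-\int\phi e_j\,di$. Hence VO $j$ earns
$$\Pi_j=tA_j-\int\phi e_j\,di,\qquad A_j=\kappa_jp_{a,j}E_j. \tag{1}$$
Call $j$ *active* if $\kappa_jE_j>0$. Inactive VOs sell nothing.

### B. ADs' Optimal Advertising

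On pairs of an MU and an AD, define
$$y_j=\chi_je_j,\qquad Y=\sum_jy_j,\qquad m=ve^{-Y}.$$
The MU sees the AD with probability $1-e^{-Y}$, and $m$ is the marginal value of an exposure. Write $\langle f,g\rangle=\iint fg\,di\,d\mu$, with associated norm $\|\cdot\|$. The ADs' total utility is $W=\langle v,1-e^{-Y}\rangle$.

Each AD's problem is concave. Thus the markets clear exactly when, for every active $j$,
$$\int\chi_j\,d\mu=\kappa_j,\qquad \int e_jm\,di\le p_{a,j}E_j,\ \text{ with equality where }\chi_j>0. \tag{2}$$
In particular,
$$A_j=\langle m,y_j\rangle\ge\langle m,\chi e_j\rangle\quad\text{for all }\chi\ge0\text{ with }\int\chi\,d\mu=\kappa_j. \tag{3}$$
All proofs are in the appendix.

**Proposition 1 (Market clearing).** *Every profile admits a solution of (2). The revenues $A_j$ are unique and continuous in the profile. Consequently, Stage II has a mixed Nash equilibrium.*

As a benchmark, suppose that $x$ expected exposures of a single MU are sold. Their clearing price $r(x)$ and their allocation $Y_x$ are determined by
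$$Y_x=\ln^+\!\big(v/r(x)\big),\qquad\int Y_x\,d\mu=x,\qquad r(0)=\bar v.$$
Let $h(x)=\mu\{v>r(x)\}$ be the number of buyers, and let $\chi^x=\mathbf 1\{v>r(x)\}/h(x)$. Differentiation gives $r'=-r/h$ almost everywhere, and hence
$$Y_x=\int_0^x\chi^\xi\,d\xi,\qquad w(x):=\int v(1-e^{-Y_x})\,d\mu=\int_0^xr(\xi)\,d\xi. \tag{4}$$
By concavity, $w(x)$ is the largest utility that ADs can obtain from at most $x$ randomly filled exposures of one MU. In the large market,
$$r(x)=a\gamma e^{-\sqrt{2\gamma x/\eta}},\qquad h(x)=\sqrt{2\eta x/\gamma}.$$

For a general roaming pattern, we use two estimates in place of an explicit solution of (2).

**Proposition 2 (Price floor and stability).**

*(i) Every active VO has $p_{a,j}\ge r(\bar x_j)\ge r(\lambda)$, where $\bar x_j=E_j^{-1}\int e_jx\,di$.*

*(ii) If VO $j$ alone changes its strategy, and $m$ becomes $m'$, then $\|m-m'\|^2\le2\bar v^2d_j$. In a finite market, also $\|m-m'\|^2\le2\bar v^2\alpha\lambda d_j$.*

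## IV. Stage II: VOs' Pricing

Define
$$\pi(x)=\min\Big\{b,\ \frac{b+t\,r(x)}2\Big\}.$$
In the large market with $\lambda\le2\eta/\gamma$, an isolated VO offers all its spaces and charges $\pi(\lambda)$ [1, Propositions 2 and 3].

### A. Failure of a Common Price

**Proposition 3 (No common price).** *If some class visits at least two venues, then no profile with all $\kappa_j=1$ and a common Wi-Fi price below $b$ is a Nash equilibrium.*

Thus an arbitrarily small overlap destroys the outcome just described, unless $\pi(\lambda)=b$.

### B. Equal Visits to All Venues

**Proposition 4 (Exact prices).** *In the large market, let $s_{cj}=1/n$ for all $c,j$, and let $\lambda/n\le2\eta/\gamma$. The pure equilibria are exactly the profiles with all $\kappa_j=1$ and with Wi-Fi prices*
$$\pi(\lambda/n),\ \pi(2\lambda/n),\ \dots,\ \pi(\lambda)$$
*in some order.*

When the $k$-th highest price is below $b$, the marginal viewer at that venue watches advertisements at exactly $k$ venues. Its owner therefore prices as though the visiting frequency were $k\lambda/n$.

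Advertising prices now depend on $\delta$, unlike in [1]. For $n=2$ and $\pi(\lambda/2)<b$, the proof shows that the more expensive venue has
$$p_a=r(\lambda)+\frac{t\,[r(\lambda/2)-r(\lambda)]^2}{b+t\,r(\lambda/2)}.$$

### C. Arbitrary Roaming Patterns

Let $q(c,\theta)=x(c,\theta)/\lambda$. This is the fraction of class $c$'s segments spent at venues that charge more than $\beta\theta$. As a function of $\theta$, it is the tail of the price distribution that the class encounters. We compare it with
$$q^*(\theta)=\Pr\{\pi(\lambda U)>\beta\theta\},\qquad U\text{ uniform on }(0,1).$$
We have $q^*=1$ for $\beta\theta\le b/2$. In the large market, for $b/2<\beta\theta<b$,
$$q^*(\theta)=\min\Big\{1,\ \frac1{u^2}\Big(\ln^+\frac{t\,a\gamma}{2\beta\theta-b}\Big)^2\Big\}.$$

The *limit outcome* gives each MU $x^*=\lambda q^*$ exposures, allocated as $Y^*=Y_{x^*}$ and sold at price $r(x^*)$. Its total advertising revenue is $A^*=\int x^*r(x^*)\,di$, and its premium revenue is $-\int\phi x^*\,di$.

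**Proposition 5 (Universal price law).** *Let $\zeta=\sqrt2\,\lambda\alpha$ in a finite market, and $\zeta=\frac43\sqrt{u\alpha}$ in the large market. For every roaming pattern, every $\delta$, and every CCE, the following hold.*

*(i) Prices follow the law $q^*$:*
$$\mathbb E\,\frac1N\int(q-q^*)^2\,di\le\frac{2\bar v\,h(\lambda)}{\lambda\,r(\lambda)}\,\zeta.$$

*(ii) Choosing a separate random ad mix for each MU would add little utility:*
$$\mathbb E\Big[\int w(x)\,di-W\Big]\le\lambda\bar vN\zeta.$$

*(iii) The platform's revenue and the total payoffs of VOs, ADs, and MUs each differ from their limit values by at most $CN(\zeta+\sqrt\zeta)$ in expected absolute value. Here $C$ depends only on $\lambda$, $b$, and the ADs.*

*Moreover, if $\pi(\lambda)<b$, there are patterns with $\alpha\to0$ for which the left side of (i) is $\Omega(\alpha)$ under every profile.*

Venues may differ arbitrarily in size, and different classes may visit entirely different venues. Nevertheless, for small $\alpha$, most MUs encounter nearly the same price distribution. Part (ii) reflects the fact that dispersed prices sort viewers: lightly exposed MUs watch advertisements only at expensive venues, where ADs can find them.

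The proof tests an equilibrium against one random deviation, in which a VO prices as though the frequency were $\lambda U$. Summed over VOs, these deviations reproduce the limit outcome for every roaming pattern.

### D. At Most Two Venues per MU

Suppose each MU either visits one venue or splits its visits evenly between two. Let $\varrho>0$ be the fraction of the latter kind, and let $\Delta=r(\lambda/2)-r(\lambda)$. Call $p_{f,j}-\pi(\lambda)$ the *markup* of VO $j$.

**Proposition 6 (Dispersion and hardness).** *Fix $M$ ADs of equal value, and parameters with $\lambda\le M$ and $t\,r(\lambda/2)<b$.*

*(i) A pure equilibrium exists. In every pure equilibrium, markups are nonnegative, and VOs that share MUs charge different prices.*

*(ii) In every pure equilibrium, the traffic-weighted mean markup is $t\Delta\varrho/4$. The traffic-weighted standard deviation is at least $1/\sqrt3$ times this mean, and the constant is best possible.*

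*(iii) Given the class sizes, finding the price ranking of a pure equilibrium is PLS-hard.*

Equilibrium prices therefore form a proper coloring of the overlap graph, although their mean depends on the pattern only through $\varrho$.

## V. Stage I: Ad Platform's Revenue Sharing

The bounds of Proposition 5 are uniform in $\delta$. Hence, for any selection of Stage II equilibria, the platform's expected revenue per MU converges uniformly to $\delta A^*/N$ as $\alpha\to0$. Every limit point of its optimal ratios therefore maximizes the continuous function $\delta A^*$.

**Proposition 7 (Revenue sharing in the limit).** *In the large market, let $\delta^*$ maximize $\delta A^*$ on $[0,1-\epsilon]$.*

*(i) Always $\delta^*\ge1/2$.*

*(ii) If $\lambda\le2\eta/\gamma$, then $\delta^*\ge2/3$.*

*(iii) If $a\gamma\le b$, then*
$$\delta^*=\min\Big\{1-\epsilon,\ \frac12+\frac{2b\,u^2e^{-u}}{a\gamma\,[1+(2u^2-2u-1)e^{-2u}]}\Big\},$$
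*which tends to $1/2$ as $\lambda\to\infty$.*

Without roaming, the parameters in (iii) give $\delta^*=1-\epsilon$ [1, Proposition 4]. With roaming and large $\lambda$, the MUs who always watch advertisements are saturated and earn the platform almost nothing. It must leave the VOs enough revenue to recruit other viewers.

## VI. Social Welfare Analysis

**Proposition 8 (Who gains from roaming).** *In the large market, let $\lambda\le2\eta/\gamma$, and fix $\delta>0$ with $\pi(\lambda)<b$. Compared with the equilibrium without roaming, the limit outcome gives the same total revenue to VOs, strictly more to the platform and to ADs, and strictly less to MUs. Social welfare changes by*
$$\frac Nb\int_0^\lambda\int_{\pi(\lambda)}^{\pi(\xi)}\big(r(\xi)-z\big)\,dz\,d\xi.$$
*This change is positive if $r(\lambda)\ge b$, and negative if $a\gamma\le b/2$.*

## VII. Numerical Example

Take $\theta_{\max}=1$, $\beta=0.1$, $\eta=1$, $a=4$, and $\delta=0.81$, as in the uniform sharing experiment of [1]. Let $\gamma=0.5$ and $\lambda=4$, so that $t\,r(x)=0.38e^{-\sqrt x}$.

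| Roaming pattern | Wi-Fi prices |
|---|---|
| None | $0.076$ |
| Two venues, equal visits | $0.076,\ 0.096$ |
| Four venues, equal visits | $0.076,\ 0.084,\ 0.096,\ 0.100$ |
| Limit $\alpha\to0$ | spread over $[0.076,0.100]$ |

In the limit, a fraction $(\ln3.8)^2/4\approx0.45$ of segments is spent at venues that charge $b=0.1$ and have no premium customers. Without roaming, every venue has premium customers.

## VIII. Conclusion

When MUs roam widely, the single Wi-Fi price of [1] gives way to an explicit distribution that does not depend on the roaming pattern.

Our error bounds are informative only for small $\alpha$. In the large market, we have not determined where the optimal mean-square rate lies between $\alpha$ and $\sqrt\alpha$. We also leave open the cases in which visits respond to prices, or in which VOs post advertising prices and ration excess demand.

## References

[1] H. Yu, M. H. Cheung, L. Gao, and J. Huang, "Public Wi-Fi monetization via advertising," *IEEE/ACM Trans. Netw.*, 2017. arXiv:1609.01951.

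[2] A. Ambrus, E. Calvano, and M. Reisinger, "Either or both competition: A 'two-sided' theory of advertising with overlapping viewerships," *AEJ: Microeconomics*, 2016.

[3] S. P. Anderson, Ø. Foros, and H. J. Kind, "Competition for advertisers and for viewers in media markets," *Economic Journal*, 2018.

[4] S. Athey, E. Calvano, and J. S. Gans, "The impact of consumer multi-homing on advertising markets and media competition," *Management Science*, 2018.

[5] E. Calvano and M. Polo, "Strategic differentiation by business models: Free-to-air and pay-TV," *Economic Journal*, 2020.

[6] G. R. Butters, "Equilibrium distributions of sales and advertising prices," *Rev. Econ. Stud.*, 1977.

[7] M. Hajiaghayi and S. Shin, "Settling the time and structural complexity of Bertrand networks," arXiv:2611.22216.

[8] R. Cominetti, M. Scarsini, M. Schröder, and N. Stier-Moses, "Approximation and convergence of large atomic congestion games," arXiv:2001.02797.

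[9] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

[10] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, "The price of anarchy in large games," *STOC*, 2016.

[11] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, 1973.

[12] H. Ackermann, H. Röglin, and B. Vöcking, "On the impact of combinatorial structure on congestion games," *J. ACM*, 2008.

[13] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931.

[14] A. D. Ioffe and V. L. Levin, "Subdifferentials of convex functions," *Trans. Moscow Math. Soc.*, 1972.

[15] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. AMS*, 1952.

[16] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, 1991.

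## Appendix

### A. Proof of Proposition 1

For $\chi,P\in\mathbb R_+^n$, put $\nu(\chi)=\int(1-e^{-\sum_j\chi_je_j})\,di$ and
$$V(v,P)=\sup_{\chi\ge0}\{v\nu(\chi)-P\cdot\chi\},\qquad\Psi(P)=\int V(v,P)\,d\mu+\kappa\cdot P.$$
Here $P_j$ stands for $p_{a,j}E_j$. The function $V(v,\cdot)$ is finite, convex, and lower semicontinuous on an orthant, and hence continuous. Also $0\le V\le vN$ and $\int v\,d\mu<\infty$. Changing one Wi-Fi price by $\tau$ changes $\nu$ by at most $N|\tau|/b$, uniformly in $\chi$. Thus $\Psi$ is jointly continuous in $P$ and the profile.

Raising $P_j$ beyond $\bar v\lambda N$ does not change $V$, so $\Psi$ attains its minimum on $[0,\bar v\lambda N]^n$. At a minimizer, $\kappa_jP_j=0$ for inactive $j$, and the other coordinates minimize the function $\Psi$ formed from the active VOs alone. We restrict attention to these VOs for existence and uniqueness.

*Existence.* Suppose a minimizer has zero coordinates, and raise them all to $\tau$. By the first-order conditions, each AD's total demand in those coordinates tends to infinity as $\tau\downarrow0$, because its other demands stay bounded. The decrease of $V$ divided by $\tau$ is at least this demand. Fatou's lemma then contradicts minimality.

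Hence the minimizer is interior. There the subdifferential of an integral of convex functions is the integral of their subdifferentials [14]. Since $-\partial_PV$ is an AD's demand set, $0\in\partial\Psi(P)$ gives (2).

*Uniqueness.* If $(P,\chi)$ clears the markets, then for every $P'$,
$$\Psi(P')\ge\int[v\nu(\chi)-P'\cdot\chi]\,d\mu+\kappa\cdot P'=W=\Psi(P).$$
If $P'$ is a minimizer, equality holds, so $\chi$ is also demanded at $P'$. The equality in (2) then gives $P'=P$.

*Continuity.* The set of minimizers is upper hemicontinuous in the profile, and $A_j=\kappa_jP_j$ is constant on it. So $A_j$ is continuous. A game with finitely many players, compact metric strategy sets, and continuous payoffs has a mixed equilibrium [15]. ∎

### B. Proof of Proposition 2

(i) Let $\bar Y=E_j^{-1}\int e_jY\,di$. By (2) and Jensen's inequality, $p_{a,j}\ge ve^{-\bar Y}$, so $\bar Y\ge\ln^+(v/p_{a,j})$. Since $\int Y\,d\mu\le x$, integration over ADs gives
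$$\bar x_j\ge\int\ln^+(v/p_{a,j})\,d\mu.$$
Thus $p_{a,j}\ge r(\bar x_j)$. Finally, $\bar x_j\le\lambda$.

(ii) For $k\ne j$, the quantities $e_k$ and $\kappa_k$ do not change. Applying (3) before and after the deviation gives $\langle m-m',y_k'-y_k\rangle\le0$. Pointwise, $(m-m')^2\le\bar v(m-m')(Y'-Y)$. Therefore
$$\|m-m'\|^2\le\bar v\langle m-m',Y'-Y\rangle\le\bar v\langle m-m',y_j'-y_j\rangle. \tag{5}$$
The last inner product is at most $\langle m,y_j'\rangle+\langle m',y_j\rangle\le2\bar vd_j$.

In a finite market, $\int\chi_j^2\,d\mu\le1$ and $\int e_j^2\,di\le\alpha\lambda d_j$. Since $y_j,y_j'\ge0$,
$$\|y_j'-y_j\|^2\le\|y_j'\|^2+\|y_j\|^2\le2\alpha\lambda d_j.$$
The Cauchy–Schwarz inequality in (5) gives the second bound. ∎

### C. Proof of Proposition 3

A Wi-Fi price of zero earns nothing, so suppose the common price is $p\in(0,b)$. The shares $\chi_j=Y_\lambda/\lambda$ and prices $p_{a,j}=r(\lambda)$ satisfy (2). Hence $\Pi_j=d_j\Lambda(p)$, where
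$$\Lambda(p)=p(1-p/b)+t\,r(\lambda)\,p/b.$$
By Proposition 2(i), a deviation to $p'$ earns at least $d_j\Lambda(p')$. Equilibrium therefore requires $\Lambda'(p)=0$.

Choose $j$ with $0<s_{cj}<1$ for some class, and raise its price by $\tau$. Its new viewers in that class have $x=\lambda s_{cj}<\lambda$, so $\bar x_j\le\lambda-\Omega(\tau)$. By Proposition 2(i), its advertising price rises by $\Omega(\tau)$. Since $\Lambda$ falls by only $O(\tau^2)$, the deviation is profitable for small $\tau$. ∎

### D. Proof of Proposition 4

*Market clearing.* Order the VOs by decreasing Wi-Fi price. Let $X_k=\frac\lambda n(\kappa_1+\dots+\kappa_k)$ and $\chi_k=\frac n\lambda(Y_{X_k}-Y_{X_{k-1}})$. With $X=\sum_j\kappa_je_j$, we get $Y=Y_X$ and $m=\min\{v,r(X)\}$.

An AD with $\chi_k>0$ has $v>r(X_k)\ge r(X)$ for every viewer at venue $k$. Thus (2) holds with $p_{a,k}E_k=\int e_kr(X)\,di$. Writing $z=\beta\theta$,
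$$\Pi_j=\frac{\lambda N}{nb}\int_0^{p_{f,j}}\big[t\kappa_jr(X(z))-(2z-b)\big]\,dz.$$

For $\xi'\ge0$, the function $\xi\mapsto\xi\,r(\xi+\xi')$ is strictly increasing on $[0,\lambda/n]$, because $\xi/h(\xi+\xi')\le\sqrt{\gamma\xi/(2\eta)}<1$ in the interior. Hence every best response has $\kappa_j=1$.

Put $\pi_k=\pi(k\lambda/n)$. If $l$ rivals charge more than $z<b$, the integrand is positive for $z<\pi_{l+1}$ and negative for $z>\pi_{l+1}$.

*Necessity.* Suppose $p_{f,j}<b$, with $k-1$ rivals above it and $l$ rivals tied with it. The one-sided optimality conditions give $\pi_k\le p_{f,j}\le\pi_{k+l}$. Since $\pi$ is strictly decreasing where it is below $b$, we get $l=0$ and $p_{f,j}=\pi_k$. If exactly $k\ge1$ VOs charge $b$, the left-sided condition gives $\pi_k=b$.

*Sufficiency.* Consider the VO assigned $\pi_k$. For $z<\pi_k$, the prices above $z$, including its own, are $\pi_1,\dots,\pi_{l+1}$, so its integrand is positive. For $z>\pi_k$, they are $\pi_1,\dots,\pi_l$, so $\pi_{l+1}\le z$ and its integrand is nonpositive. Thus $\pi_k$ is a best response. ∎

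### E. Proof of Proposition 5

Fix a pure profile and write $r^*=r(x^*)$.

*Step 1: One deviation.* For $\xi\in(0,\lambda)$, let VO $j$ switch to price $\pi(\xi)$ and $\kappa_j=1$. Its spaces become $e_j^\xi=\lambda s_{cj}\mathbf 1\{\beta\theta<\pi(\xi)\}$, and $\|\chi^\xi e_j^\xi\|^2\le\alpha\lambda d_j/h(\xi)$. Applying (3) in the new profile,
$$A_j'\ge\langle m',\chi^\xi e_j^\xi\rangle\ge\langle m,\chi^\xi e_j^\xi\rangle-\|m-m'\|\sqrt{\alpha\lambda d_j/h(\xi)}.$$

We bound the last term by Proposition 2(ii). In a finite market, $h\ge1$, so it is at most $\bar vd_j\zeta$. In the large market, $\lambda/h(\lambda)=u/2$, so it is at most $\bar vd_j\sqrt{u\alpha}\,(\xi/\lambda)^{-1/4}$. The average of this bound over $\xi$ is again $\bar vd_j\zeta$.

*Step 2: Summing deviations.* Since $\sum_js_{cj}=1$ and $\pi$ is non-increasing, (4) gives
$$\frac1\lambda\int_0^\lambda\sum_je_j^\xi\,d\xi=x^*,\qquad\frac1\lambda\int_0^\lambda\sum_j\chi^\xi e_j^\xi\,d\xi=Y^*.$$
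Let $R$ be the sum over VOs of their gains from these deviations, averaged over $\xi$. By (1) and (3),
$$R\ge t\langle m,Y^*-Y\rangle-\int\phi\,(x^*-x)\,di-t\lambda\bar vN\zeta.$$

For $\theta<\theta_{\max}$, the definition of $x^*$ gives $\phi=tr^*$ if $0<x^*<\lambda$, $\phi\le tr^*$ if $x^*=\lambda$, and $\phi\ge tr^*$ if $x^*=0$. In all three cases, $\phi\,(x^*-x)\le tr^*(x^*-x)$. Define
$$B(i)=\int m(Y^*-Y)\,d\mu+r^*(x-x^*).$$
We have shown that
$$\int B\,di\le\lambda\bar vN\zeta+R/t. \tag{6}$$
In a CCE, $\mathbb ER\le0$.

*Step 3: Parts (i) and (ii).* Let $W_i=\int v(1-e^{-Y})\,d\mu$, so that $W_i\le w(x)$. Concavity of $1-e^{-Y}$ gives $\int m(Y^*-Y)\,d\mu\ge w(x^*)-W_i$. Hence
$$B\ge\big[w(x)-W_i\big]+\big[w(x^*)+r^*(x-x^*)-w(x)\big].$$
The first bracket is nonnegative. Since $-w''=r/h\ge r(\lambda)/h(\lambda)$ almost everywhere on $(0,\lambda)$, the second is at least
$$\frac{\lambda^2r(\lambda)}{2h(\lambda)}\,(q-q^*)^2.$$
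Substituting into (6) and taking expectations proves (i) and (ii).

*Step 4: Part (iii).* We can also write
$$B=\int(m-r^*)(Y^*-Y)\,d\mu+r^*\Big(x-\int Y\,d\mu\Big).$$
The last term is nonnegative. Where $Y^*=0$, we have $m\le v\le r^*$, so the integrand is nonnegative. Where $Y^*>0$, we have $r^*=ve^{-Y^*}$, so the integrand is at least $(m-r^*)^2/\bar v$.

By the definition of $B$,
$$\int mY\,d\mu-r^*x^*=\int(m-r^*)Y^*\,d\mu-B+r^*(x-x^*).$$
The absolute value of the right side is therefore at most
$$\Big(\bar vB\int Y_\lambda^2\,d\mu\Big)^{1/2}+B+\bar v\,|x-x^*|.$$
Since $\sum_jA_j=\langle m,Y\rangle$, inequality (6), part (i), and Cauchy–Schwarz give the required bound on $\mathbb E|\sum_jA_j-A^*|$.

Parts (i) and (ii) also bound $\mathbb E|W-\int w(x^*)\,di|$, because $w$ is $\bar v$-Lipschitz. The premium revenue is $-\int\phi x\,di$, and the MUs' total payoff is
$$\int\big[\lambda\theta-(b-\beta\theta)x\big]\,di. \tag{7}$$
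Both are controlled by (i). Each payoff in (iii) is a combination of these four quantities with coefficients in $[-1,1]$.

*Step 5: The lower bound.* Take $2k$ venues and one class of equal mass for each $k$-subset, with even visits. Then $\alpha=1/k$. Fix $\theta$, and let $\bar q$ be the fraction of venues charging more than $\beta\theta$. The hypergeometric variance formula shows that the average of $(q-q^*)^2$ over classes is
$$(\bar q-q^*)^2+\frac{\bar q(1-\bar q)}{2k-1}.$$
Put $g=\min\{q^*,1-q^*\}$. Either $|\bar q-q^*|\ge g/2$ or $\bar q(1-\bar q)\ge g/4$, so the expression is at least $g^2/(8k)$. If $\pi(\lambda)<b$, then $g>0$ on an interval of $\theta$. ∎

### F. Proof of Proposition 6

*Reduction.* Here $r(x)=\bar ve^{-x/M}$. The shares $\chi_j=\kappa_j/M$ satisfy (2), and
$$A_j=\int\kappa_je_j\,r\Big(\sum_k\kappa_ke_k\Big)\,di.$$
Since $\xi e^{-\xi/M}$ strictly increases on $[0,M]$, every best response has $\kappa_j=1$.

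Let $\omega_{jk}$ be $\lambda/2$ times the mass of MUs shared by $j$ and $k$. Write the markup of VO $j$ as $t\Delta z_j/2$. By (1), $\Pi_j$ is a constant plus $(t\Delta)^2/(2b)$ times
$$f_j(z_j)=-\tfrac12d_jz_j^2+\sum_k\omega_{jk}(z_j-z_k)^+.$$
The feasible interval for $z_j$ contains $[0,1]$ in its interior. Since $\sum_k\omega_{jk}\le d_j$, every maximizer of $f_j$ lies in $[0,1]$.

*Part (i).* The function
$$-\tfrac12\sum_jd_jz_j^2+\sum_{j<k}\omega_{jk}\max\{z_j,z_k\}$$
is a continuous exact potential, so its maximizer is an equilibrium. If $\omega_{jk}>0$, the derivative of $f_j$ jumps upward at $z_k$, so $z_k$ cannot maximize $f_j$. Hence neighbors never tie, and the first-order condition is
$$d_jz_j=\sum_{k:\,z_k<z_j}\omega_{jk}. \tag{8}$$

*Part (ii).* Summing (8) gives $\sum_jd_jz_j=\sum_{j<k}\omega_{jk}=\lambda N\varrho/2$. So the weighted mean of $z$ is $\varrho/2$. Multiplying (8) by $z_j$ and summing gives
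$$Q:=\sum_jd_jz_j^2=\sum_{j<k}\omega_{jk}\max\{z_j,z_k\}.$$
Let $Q'$ be the last sum with $\min$ in place of $\max$. Then $\sum_jf_j(z_j)=Q/2-Q'$.

Let $\varrho_j=\sum_k\omega_{jk}/d_j$, whose weighted mean is $\varrho$. A deviation to $\varrho_j$ earns at least $\frac12d_j\varrho_j^2-\sum_k\omega_{jk}z_k$. Summing the equilibrium inequalities,
$$Q/2-Q'\ge\tfrac12\sum_jd_j\varrho_j^2-Q-Q'.$$
Thus $3Q\ge\sum_jd_j\varrho_j^2\ge\lambda N\varrho^2$, and the weighted variance of $z$ is at least $\varrho^2/12$.

For sharpness, let $\varrho=1$ and give all pairs equal weight. Then (8) forces the values $0,\frac1{n-1},\dots,1$, whose variance tends to $1/12$.

*Part (iii).* Given a graph with nonnegative integer weights $c_{jk}$, it is PLS-complete to find a cut that no single-vertex move improves [16]. Let the graph have $\ell$ vertices and total weight $K\ge1$. Put $c_j=\sum_kc_{jk}$, $L=8K^2$, and $H=4\ell L^2$.

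Create one VO for each vertex, and two more VOs $\mathsf a$ and $\mathsf b$. Set
$$\omega_{jk}=c_{jk},\quad\omega_{j\mathsf a}=L,\quad\omega_{\mathsf{ab}}=H,\qquad d_j=L+c_j,\quad d_{\mathsf a}=2H,\quad d_{\mathsf b}=16H.$$
Up to a common scale factor, these numbers are realized by integer class sizes, with single-venue MUs supplying the remaining traffic.

Consider an equilibrium. By (8), $z_{\mathsf b}\le1/16$. If $z_{\mathsf a}<z_{\mathsf b}$, then $z_{\mathsf a}\le1/(8L)$ and $f_{\mathsf a}(z_{\mathsf a})\le\ell/8$, whereas $f_{\mathsf a}(1/2)\ge3H/16$. Hence $z_{\mathsf a}>z_{\mathsf b}$, and (8) gives
$$\tfrac12\le z_{\mathsf a}\le\tfrac12+\tfrac1{8L}.$$

Call a vertex *low* or *high* according to whether it is below or above $\mathsf a$. By (8), low vertices are within $1/(8K)$ of $0$, and high vertices are within $1/(8K)$ of $1$. Define the integer
$$S_j=\sum_{k\text{ low}}c_{jk}-\sum_{k\text{ high}}c_{jk}.$$
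Then $f_j(1)=L(\frac12-z_{\mathsf a})+\sum_kc_{jk}(\frac12-z_k)$ is within $1/4$ of $S_j/2$.

- If $j$ is low, then $f_j(1)\le f_j(z_j)\le c_jz_j\le1/8$. Hence $S_j\le0$.
- If $j$ is high, then $f_j(z_j)\ge f_j(0)=0$, and the slope of $f_j$ on $[z_j,1]$ is at least $-c_j$. Hence $f_j(1)\ge-1/8$ and $S_j\ge0$.

The low and high vertices therefore form a locally maximal cut, which can be read from the price ranking. ∎

### G. Proof of Proposition 7

Let $G(x)=xr(x)$ and $D(p)=\frac\eta{2\gamma}\big(\ln^+\frac{a\gamma}p\big)^2$. The variable $\phi$ is uniform on $[-b,b]$. We have $x^*=\lambda$ for $\phi\le0$, and $x^*=\min\{\lambda,D(\phi/t)\}$ for $0<\phi<b$. Therefore
$$\frac{A^*}N=\frac{G(\lambda)}2+\frac t{2b}\int_0^{b/t}G\big(\min\{\lambda,D(p)\}\big)\,dp. \tag{9}$$

(i) By (9), $A^*/t$ is positive and decreasing in $t$. Hence $\delta A^*=t(1-t)\cdot A^*/t$ strictly decreases for $t\ge1/2$.

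(ii) By Fubini's theorem, $A^*=\frac Nb\int_0^\lambda G'(\xi)\pi(\xi)\,d\xi$. Moreover, $G'>0$ on $(0,2\eta/\gamma)$. So it suffices to show that $(1-t)\pi(\xi)$ strictly decreases for $t>1/3$. This is clear where $\pi(\xi)=b$. Elsewhere $t\,r(\xi)<b$, and the derivative is
$$\tfrac12\big[(1-2t)r(\xi)-b\big]<\tfrac12(1-3t)\,r(\xi)<0.$$

(iii) If $a\gamma\le b$, the integral in (9) does not depend on $t$. Substituting $p=a\gamma e^{-s}$, it equals
$$I=\frac{\eta a^2\gamma}2\Big[u^2e^{-2u}+\int_0^us^2e^{-2s}\,ds\Big]=\frac{\eta a^2\gamma}8\big[1+(2u^2-2u-1)e^{-2u}\big].$$
The concave quadratic $\delta\,[G(\lambda)+(1-\delta)I/b]$ peaks at $\frac12+bG(\lambda)/(2I)$. Since $G(\lambda)=\frac12\eta a\,u^2e^{-u}$, the formula follows. ∎

### H. Proof of Proposition 8

Without roaming, exposures are $x^0=\lambda\mathbf 1\{\beta\theta<\pi(\lambda)\}$ and sell at $r(\lambda)$. Up to a null set, the two outcomes differ only on a nonempty interval of types with $x^0=0<x^*<\lambda$.

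On that interval, $t\,r(x^*)=\phi$, so the VOs' revenue density $x^*(t\,r(x^*)-\phi)$ is zero in both outcomes. The platform gains $\delta x^*r(x^*)>0$, and the ADs gain $w(x^*)-x^*r(x^*)>0$. The MUs' total payoff falls by (7).

Social welfare is $\int[\lambda\theta-\beta\theta x+w(x)]\,di$ in both outcomes. Equation (4) and Fubini's theorem give the stated difference. The two sign claims follow from $b/2<z<b$ and $r(\lambda)<r(\xi)<a\gamma$. ∎
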